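\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\pa}{\parallel}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The worst case measure and risk aversion]{On markets in which the worst case measure does not depend on risk aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study robust utility maximization when the uncertain drift ranges over a compact convex set. The market is Brownian and may be incomplete and non-Markovian. The traded directions of the noise are fixed, the market price of risk is bounded, and the accumulated interest is a bounded variable plus the It\^o integral of a bounded process. With at least two risky assets, we prove that if two investors with different constant relative risk aversions share a worst case measure on an open family of uncertainty sets, then all risk averse investors do. This happens exactly when the zero coupon bond is replicable and the integrated squared minimal Sharpe ratio, measured against that bond, is deterministic on the family. With any number of assets, all risk averse investors agree for all uncertainty sets if and only if the bond is replicable and the forward market price of risk has a deterministic occupation measure. Among regular one factor short rate diffusions with bounded nondegenerate volatility, agreement at all horizons characterizes the Hull--White model with traded interest rate risk and a deterministic market price of risk.
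\end{abstract}

\maketitle

\section{Introduction}

An investor who doubts the drift in a market model may judge each strategy by its lowest expected utility over a family of measures (Gilboa and Schmeidler \cite{Gilboa}, Chen and Epstein \cite{Chen}). The solution of the resulting game consists of a portfolio and a worst case measure. In general this measure depends on the utility function, so it cannot be computed once and then used by investors with different attitudes to risk. There are notable exceptions. {\O}ksendal and Sulem \cite{Oksendal} identified it with a martingale measure when the uncertainty is unrestricted and the interest rate is deterministic. Zawisza \cite{Zawisza} showed that this identification fails in the Hull--White model, but observed that the worst case measure there still does not depend on risk aversion. We ask which markets behave in this way.

Sufficient conditions are well known. Building on Huber and Strassen \cite{Huber}, Schied \cite{Schied} showed that in a complete market a least favorable measure, when it exists, serves all utility functions. He constructed one for the Black--Scholes market with an uncertain drift. Worst case measures free of risk aversion appear also in Lin and Riedel \cite{Lin}, Biagini and P{\i}nar \cite{Biagini}, H\"olzermann \cite{Holzermann} for Vasicek rates, and Kim and Wong \cite{Kim} for a wide class of objectives. These papers allow uncertain volatility, which we do not, and their worst case Sharpe ratios are deterministic. In stochastic factor models the worst case is obtained from an equation containing the risk aversion coefficient (Hern\'andez-Hern\'andez and Schied \cite{Hernandez}). Related questions without model uncertainty, about martingale measures or mutual funds that serve all investors, were studied by Kramkov and S\^{\i}rbu \cite{Kramkov} and by Schachermayer, S\^{\i}rbu and Taflin \cite{SST}. We know of no earlier result that recovers the dynamics of a market from the agreement of worst case measures.

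We prove such a converse for Brownian markets with a fixed subspace of traded risks, under the boundedness assumption (A) of Section~2. The uncertain drift takes values in a compact convex set $\Gamma$. The main result is Theorem~\ref{main}, which needs at least two risky assets. Suppose that just two different power or logarithmic investors share a worst case measure for all $\Gamma$ in a nonempty open set of the Hausdorff metric, however small. Then the zero coupon bond is replicable, the integrated squared minimal Sharpe ratio relative to the bond is deterministic for these $\Gamma$, and all risk averse investors share a worst case measure. Hence, in any fixed countable population of such investors and for a generic $\Gamma$, either everybody agrees or no two agree (Corollary~\ref{generic}). With one risky asset the theorem is false.

Next, for any number of assets, we describe the markets in which everybody agrees for every $\Gamma$ (Theorem~\ref{global}). The market price of risk relative to the bond need not be deterministic, but the time it spends in each set must be. Among regular one factor short rate diffusions with bounded nondegenerate volatility, the model of \cite{Zawisza} is the only one with this property at all horizons (Theorem~\ref{HW}).

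The game is solved with a quadratic backward stochastic differential equation, by the standard method of Hu, Imkeller and M\"uller \cite{HIM}; see Quenez \cite{Quenez} for backward equations in the multiple prior setting. The converse rests on two further arguments. First, the solution of the equation is Lipschitz in $\Gamma$, whereas the nearest point of a convex set is known to be only $\frac12$-H\"older in the set. Placing small ripples on the boundary of $\Gamma$, we use this discrepancy to show that investors who keep agreeing have the same hedging terms, up to a rescaling. Second, a change of measure with a large drift in the nontraded directions shows that these terms contain no nontraded risk.

\section{Model description}

Let $W$ be an $n$-dimensional Brownian motion on $(\Omega,\F,P)$, let $(\F_t,\,0\le t\le T)$ be its augmented filtration, and let $\F=\F_T$. All processes are progressively measurable, and ``a.e.'' refers to $dt\otimes P$. Fix $1\le d\le n$ and put $V=\R^d\times\{0\}\subset\R^n$. We write $z=z^\pa+z^\perp$ with $z^\pa\in V$, $z^\perp\in V^\perp$, and we identify $V$ with $\R^d$. The bank account and $d$ risky assets satisfy
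\[
\begin{cases}
dB_t=r_tB_t\,dt,\\
dS_t=\operatorname{diag}(S_t)\,[\,r_t\mathbf 1\,dt+\Sigma_t(\lambda_t\,dt+dW_t^\pa)\,],
\end{cases}
\]
where $\Sigma_t$ is an invertible $d\times d$ matrix, $\lambda_t\in V$, and $\int_0^T(|r_t|+|\Sigma_t|^2)\,dt<\infty$ a.s. The market is incomplete if $d<n$. Throughout the paper we assume:

\medskip
\noindent{\bf (A)} \emph{The process $\lambda$ is bounded, and $\int_0^Tr_t\,dt=\xi+\int_0^T\beta_t\cdot dW_t$ for a bounded random variable $\xi$ and a bounded process $\beta$.}
\medskip

This covers all bounded interest rates, the Hull--White model and the diffusions of Section~6.

A strategy is described by $\pi_t$, the vector of wealth fractions multiplied by the transpose of $\Sigma_t$. The class $\mathcal A$ consists of the $V$-valued $\pi$ with $\int_0^T|\pi_t|^2dt<\infty$ a.s., and
\[
dX^\pi_t=X^\pi_t\,[\,r_t\,dt+\pi_t\cdot(\lambda_t\,dt+dW_t)\,],\qquad X_0^\pi=x>0 .
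\]

We write $\zeta\in\BMO$ if
\[
\|\zeta\|_{\BMO}^2:=\sup_\tau\Big\|\E\Big[\int_\tau^T|\zeta_t|^2dt\,\Big|\,\F_\tau\Big]\Big\|_\infty<\infty ,
\]
where $\tau$ runs over stopping times. We use the following facts (Kazamaki \cite{Kazamaki}, Hu and Tang \cite[Lemma A.4]{HuTang}). For $\zeta\in\BMO$ the density $\mathcal E(\int\zeta\cdot dW)_T$ defines a probability $Q^\zeta\sim P$, with expectation $\E^\zeta$ and Brownian motion $W^\zeta=W-\int\zeta\,dt$. The BMO norms under $P$ and $Q^\zeta$ are equivalent, with constants depending only on a bound for $\|\zeta\|_{\BMO}$. Finally, the energy inequality $\E(\int_0^T|\zeta_t|^2dt)^2\le2\|\zeta\|_{\BMO}^4$ holds.

Let $\K$ be the family of nonempty compact convex subsets of $\R^n$. It is complete in the Hausdorff metric $d_H$. For $\Gamma\in\K$ let $\mathcal M(\Gamma)$ be the class of $\Gamma$-valued processes. A utility function is a nondecreasing concave $U:(0,\infty)\to\R$. We set $\J^{\pi,\eta}=\E^\eta U(X_T^\pi)$, with value $-\infty$ if the negative part is not integrable. For $\eta^*\in\mathcal M(\Gamma)$, we call $Q^{\eta^*}$ a \emph{worst case measure} if
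\begin{equation}\label{wc}
\sup_{\pi\in\mathcal A}\J^{\pi,\eta^*}=\sup_{\pi\in\mathcal A}\ \inf_{\eta\in\mathcal M(\Gamma)}\J^{\pi,\eta}.
\end{equation}
When some $\pi^*$ attains the right-hand side, this says that $(\pi^*,\eta^*)$ is a saddle point. The measure is \emph{universal} if \eqref{wc} holds for all $U$ and $x$. We write $U_\gamma(x)=x^\gamma/\gamma$ for $\gamma<1$, $\gamma\ne0$, and $U_0=\log$.

We say that \emph{the bond is replicable} if $X_T^\sigma$ is deterministic for some $V$-valued $\sigma\in\BMO$. Such a $\sigma$ is unique. Indeed, if $\sigma'$ is another one and $\zeta=\frac12(\sigma+\sigma')-\lambda$, then
\[
\log(X_T^\sigma/X_T^{\sigma'})=\int_0^T(\sigma_t-\sigma_t')\cdot dW_t^\zeta
\]
is deterministic, so $\sigma=\sigma'$. For a replicable bond we define the forward market price of risk and the integrated squared minimal Sharpe ratio by
\[
\theta_t=\lambda_t-\sigma_t,\qquad K(\Gamma)=\int_0^T\min_{\eta\in\Gamma}|\theta_t+\eta^\pa|^2\,dt .
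\]

\section{The solution}

We shall use equations of the form
\begin{equation}\label{bsde}
Y_t=\int_0^Tr_s\,ds+\int_t^Tg_s(Z_s)\,ds-\int_t^TZ_s\cdot dW_s .
\end{equation}
A solution is required to have $Y-\int_0^\cdot\beta\cdot dW$ bounded and $Z\in\BMO$. The next lemma is standard.

\begin{lem}\label{stab}
Suppose that $|g_t(0)|\le L$ and
\[
|g_t(z)-g_t(z')|\le L(1+|z|+|z'|)|z-z'| .
\]
Then \eqref{bsde} has a unique solution, and $\|Z\|_{\BMO}\le C$. If $g'$ is another such driver and $|g_t(z)-g'_t(z)|\le\delta(1+|z|^2)$, then $\|Z-Z'\|_{\BMO}\le C\delta$. The constant $C$ depends only on $L$, $T$ and the bounds in {\rm(A)}.
\end{lem}

\begin{proof}
The equation for $(Y-\int\beta\cdot dW,\,Z-\beta)$ has the bounded terminal value $\xi$ and a continuous driver of quadratic growth. Such an equation has a solution with bounded first component (Kobylanski \cite{Kobylanski}), whose second component is in BMO (Barrieu and El Karoui \cite[Proposition 7.3]{Barrieu}). Both bounds depend only on the stated data.

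Let $\Delta Y=Y-Y'$, $\Delta Z=Z-Z'$ and $e=g(Z')-g'(Z')$. Write $g(Z)-g(Z')=\zeta\cdot\Delta Z$ with $|\zeta|\le L(1+|Z|+|Z'|)$. Then
\[
\Delta Y_t=\int_t^Te_s\,ds-\int_t^T\Delta Z_s\cdot dW_s^\zeta ,\qquad
\E^\zeta\Big[\int_\tau^T|e_s|\,ds\,\Big|\,\F_\tau\Big]\le C\delta .
\]
Thus $|\Delta Y|\le C\delta$. It\^o's formula for $(\Delta Y)^2$ bounds the BMO norm of $\Delta Z$ under $Q^\zeta$, and hence under $P$, by $C\delta$. The same argument with $\delta=0$ gives uniqueness.
\end{proof}

For $a\in\R^n$ put
\[
\psi(a,\eta)=\tfrac12|a^\pa+\eta^\pa|^2+a^\perp\cdot\eta^\perp,\qquad
\Psi_\Gamma(a)=\min_{\eta\in\Gamma}\psi(a,\eta),
\]
and let $m_\Gamma(a)$ be the set of minimizers. By strict convexity, all its elements have the same $\eta^\pa$. A point $\eta\in\Gamma$ belongs to $m_\Gamma(a)$ exactly when
\begin{equation}\label{foc}
(a+\eta^\pa)\cdot(\eta'-\eta)\ge0,\qquad\eta'\in\Gamma .
\end{equation}
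The element of least norm in $m_\Gamma(a)$ is a Borel function of $a$, which provides all the measurable selections we need.

We label the investor $U_\gamma$ by the risk tolerance $p=1/(1-\gamma)\in(0,\infty)$. Let $(Y^p,Z^p)$ solve \eqref{bsde} with
\begin{equation}\label{driver}
\begin{gathered}
g_t(z)=p\Psi_\Gamma(a)+\tfrac12|\lambda_t|^2-\tfrac12|a^\pa|^2+\tfrac12p(p-1)|a^\perp|^2,\\
\text{where }a=\lambda_t+z^\pa+z^\perp/p ,
\end{gathered}
\end{equation}
and define
\[
a^p(\Gamma)=\lambda+(Z^p)^\pa+(Z^p)^\perp/p .
\]
For $\Gamma,\Gamma'$ in a bounded subset of $\K$ we have $|\Psi_\Gamma(a)-\Psi_{\Gamma'}(a)|\le C(1+|a|)\,d_H(\Gamma,\Gamma')$. So Lemma~\ref{stab} gives, for fixed $p$,
\begin{equation}\label{lip}
\|a^p(\Gamma)-a^p(\Gamma')\|_{\BMO}\le C\,d_H(\Gamma,\Gamma').
\end{equation}

\begin{thm}[Verification Theorem]\label{verif}
For $U=U_\gamma$ the game has a saddle point and the value $U_\gamma(xe^{Y_0^p})$. For $\eta\in\mathcal M(\Gamma)$, the measure $Q^\eta$ is a worst case measure if and only if $\eta\in m_\Gamma(a^p(\Gamma))$ a.e.
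\end{thm}

\begin{proof}
We write $Y,Z,a$ for $Y^p,Z^p,a^p(\Gamma)$. Let $h=\pi+Z$ and $\ell_t=\log X_t^\pi-\int_0^tr_s\,ds+Y_t$. Then $\ell_T=\log X_T^\pi$ and
\[
d\ell=\big(H^{(\pi,\eta)}-\tfrac\gamma2|h|^2\big)dt+h\cdot dW^\eta ,
\]
where, with $\pi^\eta=p(a^\pa+\eta^\pa)-Z^\pa$,
\begin{align*}
H^{(\pi,\eta)}&=\pi\cdot\lambda-\tfrac12|\pi|^2+h\cdot\eta+\tfrac\gamma2|h|^2-g(Z)\\
&=p\,[\psi(a,\eta)-\Psi_\Gamma(a)]-\tfrac1{2p}|\pi-\pi^\eta|^2 .
\end{align*}
For $\pi\in\BMO$ it follows that
\begin{equation}\label{rep}
\J^{\pi,\eta}=\E^{\eta+\gamma h}\,U_\gamma\Big(x\exp\Big(Y_0+\int_0^TH_t^{(\pi,\eta)}dt\Big)\Big).
\end{equation}

Let $\eta^*\in m_\Gamma(a)$ a.e. and $\pi^*=\pi^{\eta^*}$. Then $h^*=\pi^*+Z=p(a+\eta^{*\pa})$, and $H^{(\pi^*,\eta)}=h^*\cdot(\eta-\eta^*)\ge0$ by \eqref{foc}. Hence
\[
\J^{\pi^*,\eta}\ge\J^{\pi^*,\eta^*}=U_\gamma(xe^{Y_0}).
\]
Next, $(\eta^*+\gamma h^*)^\pa=\pi^*-\lambda$. So for every $\pi\in\mathcal A$ the process
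\[
X^\pi/X^{\pi^*}=\mathcal E\Big(\int(\pi-\pi^*)\cdot\big(dW+(\lambda-\pi^*)\,dt\big)\Big)
\]
is a supermartingale under $Q^{\eta^*+\gamma h^*}$. The density of this measure with respect to $Q^{\eta^*}$ is proportional to $(X_T^{\pi^*})^\gamma$. Therefore
\[
\E^{\eta^*}\big[U_\gamma'(X_T^{\pi^*})(X_T^\pi-X_T^{\pi^*})\big]\le0,
\]
and concavity gives $\J^{\pi,\eta^*}\le\J^{\pi^*,\eta^*}$. Thus $(\pi^*,\eta^*)$ is a saddle point.

If $\eta\notin m_\Gamma(a)$ on a set of positive measure, then $H^{(\pi^\eta,\eta)}$ is nonnegative and is positive on that set. By \eqref{rep}, $\J^{\pi^\eta,\eta}$ exceeds the value of the game, so \eqref{wc} fails for $\eta$.
\end{proof}

Let $\K_{p,q}$ be the set of $\Gamma\in\K$ for which the investors $p$ and $q$ have a common worst case measure. If $m_\Gamma(a)\cap m_\Gamma(a')$ is nonempty, it equals $m_\Gamma(\frac12(a+a'))$, so it admits a measurable selection. Consequently,
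\begin{equation}\label{agree}
\Gamma\in\K_{p,q}\iff m_\Gamma(a^p(\Gamma))\cap m_\Gamma(a^q(\Gamma))\ne\emptyset\quad\text{a.e.}
\end{equation}
The set $\K_{p,q}$ is \emph{closed}. Indeed, if $\Gamma_k\to\Gamma$, then by \eqref{lip} the processes $a^p(\Gamma_k)$ and $a^q(\Gamma_k)$ converge a.e. along a subsequence, and limit points of common minimizers are common minimizers.

We now give a sufficient condition for universality. It adapts Schied's result \cite{Schied} on deterministic coefficients, using the bond as num\'eraire and the rearrangement argument of Dybvig \cite{Dybvig}. The condition is a robust form of the deterministic mean-variance tradeoff of Schweizer \cite{Schweizer}.

\begin{prop}\label{suff}
Suppose that the bond is replicable and $K(\Gamma)$ is deterministic. If $\eta^*\in m_\Gamma(\theta)$ a.e., then $Q^{\eta^*}$ is a universal worst case measure.
\end{prop}

\begin{proof}
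Put $K=K(\Gamma)$, $c=X_T^\sigma$, $\nu=\theta+\eta^{*\pa}$ and $\hat Q=Q^{\eta^*-\nu}$. The process
\[
X^\pi/X^\sigma=\mathcal E\Big(\int(\pi-\sigma)\cdot(dW+\theta\,dt)\Big)
\]
is a $\hat Q$-supermartingale, so $\hat\E X_T^\pi\le c$. If $K=0$, then $\hat Q=Q^{\eta^*}$ and Jensen's inequality gives $\J^{\pi,\eta^*}\le U(c)=\inf_\eta\J^{\sigma,\eta}$. This proves \eqref{wc}.

Let $K>0$ and $G=\int\nu\cdot(dW+\theta\,dt)$, so that $\langle G\rangle_T=K$. By \eqref{foc}, $\nu\cdot(\theta+\eta)\ge|\nu|^2$ for $\eta\in\mathcal M(\Gamma)$. Hence
\begin{equation}\label{dom}
G_T\ge K+\int_0^T\nu_t\cdot dW_t^\eta ,
\end{equation}
with equality for $\eta=\eta^*$. Since $K$ is deterministic, the right-hand side has the law $N(K,K)$ under $Q^\eta$.

Fix $\pi$ with $\J^{\pi,\eta^*}>-\infty$. Choose a positive nondecreasing function $\phi$ such that $\phi(G_T)$ and $X_T^\pi$ have the same law under $Q^{\eta^*}$. The density $d\hat Q/dQ^{\eta^*}=e^{K/2-G_T}$ decreases in $G_T$, so the Hardy--Littlewood inequality gives $\hat\E\phi(G_T)\le\hat\E X_T^\pi\le c$.

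Every bounded Borel function of $G_T$ is a constant plus an integral with respect to $G$, in $L^2(\hat Q)$. For $e^{iuG_T}$ this follows from the bounded martingale $\exp(iuG+\frac12u^2\langle G\rangle)$, and the general case follows by density. Thus, for $\phi_k=\phi\wedge k$, the positive martingale $M_t=\hat\E[\phi_k(G_T)\,|\,\F_t]$ satisfies $dM=\vartheta\,dG$ for some $\vartheta$. The strategy $\pi_k=\sigma+\vartheta\nu/M$ yields $X_T^{\pi_k}=cM_T/M_0\ge\phi_k(G_T)$. By \eqref{dom} and monotone convergence,
\[
\inf_\eta\J^{\pi_k,\eta}\ge\E^{\eta^*}U(\phi_k(G_T))\longrightarrow\J^{\pi,\eta^*},
\]
and \eqref{wc} follows.
\end{proof}

\section{Two investors with a common worst case measure}

For a single $\Gamma$, condition \eqref{agree} is far weaker than $a^p=a^q$. In a complete market it says only that $-a^p$ and $-a^q$ have the same nearest point in $\Gamma$. We first show that it becomes much stronger when it persists under perturbations of $\Gamma$.

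\begin{lem}\label{ripple}
Let $\OO\subset\K_{p,q}$ be open in $\K$, and let $\Gamma\in\OO$. Then $a^p(\Gamma)^\perp=a^q(\Gamma)^\perp$ a.e. If $d\ge2$, then $a^p(\Gamma)=a^q(\Gamma)$ a.e.
\end{lem}

\begin{proof}
There is nothing to prove for $n=1$, so let $n\ge2$. Let $\mathbb B$ be the closed unit ball. Sets whose support function is smooth away from the origin are dense in $\K$ (Schneider \cite[Section 3.4]{Schneider}). By \eqref{lip} we may therefore assume that $\Gamma=\Gamma'+2\rho\mathbb B$, where $\Gamma'$ is such a set and $\rho>0$. Let $w$ be the support function of $\Gamma$.

For $j\in\{1,\dots,n\}$, $\varphi\in\{0,\pi/2\}$ and $\eps\in\{2^{-k}:k\ge1\}$ define
\[
f_\eps(u)=\eps^2|u|\sin\Big(\frac{u_j}{\eps|u|}+\varphi\Big),\qquad f_\eps(0)=0 .
\]
On the unit sphere the Hessians of $f_\eps$ are bounded uniformly in $\eps$, and
\begin{equation}\label{grad}
\nabla f_\eps(v)=\eps\cos(v_j/\eps+\varphi)\,(e_j-v_jv)+O(\eps^2),
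\end{equation}
where $e_j$ is the $j$th basis vector. At a unit vector $v$, the Hessian of a positively homogeneous function annihilates $v$, and the Hessian of $|u|$ is the identity on the hyperplane orthogonal to $v$. So there is $c>0$, independent of $\eps$, such that $\rho|u|+cf_\eps(u)$ is convex. Hence $w_\eps=w+cf_\eps$ is the support function of a set $\Gamma_\eps\in\K$ which has $\rho\mathbb B$ as a Minkowski summand. Each boundary point of $\Gamma_\eps$ therefore has a unique outer unit normal $v$, and the point equals $\nabla w_\eps(v)$. The same holds for $\Gamma$ and $w$. Moreover $d_H(\Gamma_\eps,\Gamma)\le c\eps^2$, so $\Gamma_\eps\in\OO$ for small $\eps$.

Write $a,a'$ for $a^p(\Gamma),a^q(\Gamma)$, and $a_\eps,a'_\eps$ for $a^p(\Gamma_\eps),a^q(\Gamma_\eps)$. By \eqref{lip}, the $L^2(dt\otimes P)$ norms of $(a_\eps-a)/\eps$ and $(a'_\eps-a')/\eps$ are summable over $\eps=2^{-k}$. Thus, a.e.,
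\begin{equation}\label{small}
a_\eps=a+o(\eps),\qquad a'_\eps=a'+o(\eps).
\end{equation}
Fix $(t,\omega)$ at which \eqref{small} holds for all $j,\varphi$, and \eqref{agree} holds for $\Gamma$ and for all those $\Gamma_\eps$ that lie in $\OO$. Suppose that $a\ne a'$ at this point. Then $a_\eps\ne a'_\eps$ for small $\eps$.

Choose common minimizers $\eta\in\Gamma$ and $\eta_\eps\in\Gamma_\eps$. By \eqref{foc}, the vectors $-(a_\eps+\eta_\eps^\pa)$ and $-(a'_\eps+\eta_\eps^\pa)$ are distinct elements of the normal cone of $\Gamma_\eps$ at $\eta_\eps$. Hence $\eta_\eps$ is a boundary point, with unit normal $v_\eps$, and
\begin{equation}\label{normal}
a_\eps+\eta_\eps^\pa=-\alpha_\eps v_\eps,\qquad
a'_\eps+\eta_\eps^\pa=-\alpha'_\eps v_\eps,\qquad
\eta_\eps=\nabla w_\eps(v_\eps),
\end{equation}
with distinct $\alpha_\eps,\alpha'_\eps\ge0$. The same relations hold without the index $\eps$, and by symmetry we may take $\alpha>0$. Limit points of $\eta_\eps$ lie in $m_\Gamma(a)$, so $\eta_\eps^\pa\to\eta^\pa$. It follows that $\alpha_\eps\to\alpha$ and $v_\eps\to v$. But \eqref{normal} also shows that $v_\eps=\pm(a_\eps-a'_\eps)/|a_\eps-a'_\eps|$. Together with \eqref{small}, this gives the sharper estimate
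\[
v_\eps=v+o(\eps).
\]
From \eqref{grad} and the smoothness of $w$ we now obtain
\[
\eta_\eps-\eta=c\eps\cos(v_j/\eps+\varphi)\,(e_j-v_jv)+o(\eps).
\]

Let $\tau$ be any vector orthogonal to $v$. Taking the scalar product of the first relation in \eqref{normal} with $\tau$, we get $\tau^\pa\cdot(\eta_\eps-\eta)=o(\eps)$. Therefore
\[
\cos(v_j/\eps+\varphi)\ \tau^\pa\cdot(e_j-v_jv)\longrightarrow0 .
\]
Squaring and adding over the two values of $\varphi$ gives $\tau^\pa\cdot(e_j-v_jv)=0$. Multiplying by $\tau_j$ and summing over $j$ gives $|\tau^\pa|^2=0$. So every vector orthogonal to $v$ is orthogonal to $V$, that is, $V\subset\R v$. This is impossible if $d\ge2$. If $d=1$, it shows that $a-a'\in\R v=V$.
\end{proof}

The second step removes the nontraded risk.

\begin{lem}\label{hedge}
Let $p\ne q$, and suppose that $a^p(\Gamma)=a^q(\Gamma)$ for all $\Gamma$ in a nonempty open set $\OO\subset\K$. Then the bond is replicable and $K(\Gamma)$ is deterministic for every $\Gamma\in\OO$.
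\end{lem}

\begin{proof}
Fix $\Gamma\in\OO$, write $a$ for the common process and put $L=\max_{\eta\in\Gamma}|\eta|$. Define
\[
y=\frac{Y^p-Y^q}{p-q},\qquad\Lambda=\frac{pY^q-qY^p}{p-q}.
\]
The processes $y$ and $\Lambda-\int\beta\cdot dW$ are bounded, with $y_T=0$ and $\Lambda_T=\int_0^Tr_t\,dt$. By \eqref{driver},
\begin{align}
dy&=-\big[\Psi_\Gamma(a)+\tfrac12(p+q-1)|a^\perp|^2\big]dt+a^\perp\cdot dW,\label{eqy}\\
d\Lambda&=\tfrac12\big[|a^\pa|^2-|\lambda|^2+pq|a^\perp|^2\big]dt+(a^\pa-\lambda)\cdot dW.\label{eqL}
\end{align}
We shall prove that $a^\perp=0$.

\emph{Step 1: a large drift suppresses $a^\perp$.} Let $\zeta\in\BMO$ with $|\zeta^\perp|\le L$, and let $R>1$. By \eqref{eqy},
\[
y_t=\E^{\zeta-Ra^\perp}\Big[\int_t^T\Big(\Psi_\Gamma(a)-a^\perp\cdot\zeta+\big(R+\tfrac{p+q-1}2\big)|a^\perp|^2\Big)ds\,\Big|\,\F_t\Big].
\]
Since $\Psi_\Gamma(a)-a^\perp\cdot\zeta\ge-2L|a^\perp|\ge-2L^2-\frac12|a^\perp|^2$, we get
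\begin{equation}\label{kill}
\E^{\zeta-Ra^\perp}\Big[\int_t^T|a_s^\perp|^2ds\,\Big|\,\F_t\Big]\le\frac{C_0}{R-1},
\end{equation}
where $C_0=\|y\|_\infty+2L^2T$ does not depend on $\zeta$ or $R$.

\emph{Step 2: $a^\pa$ and $|a^\perp|$ do not depend on $\Gamma$.} Mark with a tilde the objects belonging to another set $\tilde\Gamma\in\OO$, and take $\zeta=-\frac12(a^\pa+\tilde a^\pa)$. The martingale part of \eqref{eqL} involves only $W^\pa$. Hence, for every $R>1$,
\[
\Lambda_t-\tilde\Lambda_t=\frac{pq}2\,\E^{\zeta-Ra^\perp}\Big[\int_t^T\big(|\tilde a_s^\perp|^2-|a_s^\perp|^2\big)ds\,\Big|\,\F_t\Big]\ge-\frac{pq\,C_0}{2(R-1)} .
\]
Thus $\Lambda\ge\tilde\Lambda$, and by symmetry $\Lambda=\tilde\Lambda$. Comparing martingale parts and then drifts in \eqref{eqL}, we find
\begin{equation}\label{same}
a^\pa=\tilde a^\pa,\qquad|a^\perp|=|\tilde a^\perp|\qquad\text{a.e.}
\end{equation}

\emph{Step 3: enlarging $\Gamma$ in the nontraded directions.} Take $\tilde\Gamma=\Gamma+\eps(\mathbb B\cap V^\perp)$ with $\eps>0$ small, and put $\delta=a-\tilde a$. Then $\Psi_{\tilde\Gamma}(\tilde a)=\Psi_\Gamma(\tilde a)-\eps|\tilde a^\perp|$. By \eqref{same} and \eqref{lip},
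\[
\delta\in V^\perp,\qquad\delta\cdot a^\perp=\tfrac12|\delta|^2,\qquad\|\delta\|_{\BMO}\le C\eps .
\]
The function $\Psi_\Gamma$ is $L$-Lipschitz along $V^\perp$, so $\Psi_\Gamma(a)-\Psi_\Gamma(\tilde a)=\zeta\cdot\delta$ for a process $\zeta$, depending on $\eps$, with $|\zeta|\le L$. Now \eqref{eqy} gives
\[
d(y-\tilde y)=-\big[\zeta\cdot\delta+\eps|a^\perp|\big]dt+\delta\cdot dW .
\]
Consequently, for every $R\ge0$,
\[
y_0-\tilde y_0=\E^{\zeta-Ra^\perp}\int_0^T\Big(\eps|a_t^\perp|+\frac R2|\delta_t|^2\Big)dt .
\]
Let $A=\int_0^T|a_t^\perp|\,dt$, and compare the cases $R=0$ and $R>1$. By \eqref{kill} and the equivalence of BMO norms,
\[
\E^\zeta A\le\Big(\frac{TC_0}{R-1}\Big)^{1/2}+C_R\,\eps ,
\]
with $C_R$ independent of $\eps$. On the other hand, the Cauchy--Schwarz inequality gives $(\E\sqrt A)^2\le e^{L^2T}\E^\zeta A$. Letting $\eps\to0$ and then $R\to\infty$, we conclude that $a^\perp=0$.

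Put $\sigma=\lambda-a$. Integrating \eqref{eqL} gives $X_T^\sigma=xe^{\Lambda_0}$, so the bond is replicable and $\theta=a$. Integrating \eqref{eqy} gives $K(\Gamma)=2\int_0^T\Psi_\Gamma(\theta_t)\,dt=2y_0$.
\end{proof}

The two lemmas yield our main result.

\begin{thm}\label{main}
Assume {\rm(A)} and $d\ge2$. For a nonempty open set $\OO\subset\K$ the following are equivalent:
\begin{enumerate}[\rm(i)]
\item there are distinct $\gamma,\gamma'<1$ such that $U_\gamma$ and $U_{\gamma'}$ have a common worst case measure for every $\Gamma$ in a dense subset of $\OO$;
\item the bond is replicable and $K(\Gamma)$ is deterministic for every $\Gamma\in\OO$;
\item a universal worst case measure exists for every $\Gamma\in\OO$.
\end{enumerate}
In this case $Q^{\eta^*}$ is universal whenever $\eta_t^*$ minimizes $|\theta_t+\eta^\pa|$ over $\Gamma$.
\end{thm}

\begin{proof}
Since $\K_{p,q}$ is closed, (i) implies $\OO\subset\K_{p,q}$ for some $p\ne q$. Lemmas~\ref{ripple} and~\ref{hedge} then give (ii). Proposition~\ref{suff} gives (iii) and the last assertion. Clearly (iii) implies (i).
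\end{proof}

\begin{cor}\label{generic}
Assume {\rm(A)} and $d\ge2$, and fix a countable set $\mathcal G\subset(-\infty,1)$. For every $\Gamma$ in a dense $G_\delta$ subset of $\K$, either a universal worst case measure exists, or no two of the utilities $U_\gamma$, $\gamma\in\mathcal G$, have a common worst case measure.
\end{cor}

\begin{proof}
Remove from $\K$ the boundaries of the countably many closed sets $\K_{p,q}$ given by distinct elements of $\mathcal G$. These boundaries are closed and nowhere dense, so a dense $G_\delta$ set remains. If a remaining $\Gamma$ lies in some $\K_{p,q}$, it lies in its interior, and Theorem~\ref{main} applies.
\end{proof}

\medskip
{\bf Concluding remarks}

Theorem~\ref{main} is false for $d=1$. Let $n=1$, $T=2$, $r=0$, and put $\lambda_t=1$ on $[0,1]$ and $\lambda_t=2+\tanh W_1$ on $(1,2]$. Given $\Gamma=[k,l]\subset(-1,1)$, solve \eqref{bsde}, \eqref{driver} first for the set $\{k\}$. We get $Z=0$ on $(1,2]$ and $Y_1=\frac p2(2+\tanh W_1+k)^2$, which increases with $W_1$. On $[0,1]$ the driver is a deterministic polynomial in $z$ of degree at most two. The Cole--Hopf formula shows that $Y_t$ is a smooth increasing function of $W_t$, so $Z\ge0$. Thus $a+k>0$ and $m_\Gamma(a)=\{k\}$, and the same pair solves the equation for $\Gamma$. Hence $Q^k$ is a worst case measure for all $U_\gamma$ on an open family of sets, although
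\[
K(\Gamma)=(1+k)^2+(2+\tanh W_1+k)^2
\]
is random.

Add to this market an independent second asset with zero risk premium. The same computation shows that all $U_\gamma$ agree when $\Gamma$ is a disc of radius less than one centred at the origin, while $K(\Gamma)$ is still random. So for $d\ge2$ the open family in Theorem~\ref{main} cannot be replaced by a single set.

Proposition~\ref{suff} also explains the saddle point of \cite{Zawisza}. If the bond is replicable and $-\theta_t\in\Gamma$, then $K(\Gamma)=0$, holding the bond is optimal, and the forward measure $Q^{-\theta}$ is universal. The strategies found in \cite{Zawisza} for unrestricted uncertainty are exactly $\pi^*=\sigma$ and $\eta^*=-\theta$. As for the martingale measure, let $d=n$ and let $-\lambda_t$ lie in the interior of $\Gamma$. By Theorem~\ref{verif}, $Q^{-\lambda}$ is a worst case measure for $U_\gamma$ if and only if $Z^p=0$. Since the driver then vanishes at $z=0$, this holds if and only if $\int_0^Tr_t\,dt$ is deterministic.

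\section{Model uncertainty with arbitrary restrictions}

We now require agreement for every $\Gamma$, and allow any $d\ge1$. For a replicable bond, the occupation measure of $\theta$ is the random measure on $V$ given by
\[
\mu(E)=\int_0^T\mathbf 1_{\{\theta_t\in E\}}\,dt .
\]
It can be deterministic when $\theta$ is not. For example, let $T=3$, $r=0$ and $\lambda=0$ on $[0,1]$. Let $\lambda$ take two distinct fixed values on $(1,2]$ and $(2,3]$, in an order decided by the sign of the first coordinate of $W_1$.

\begin{thm}\label{global}
Assume {\rm(A)} and $1\le d\le n$. The following are equivalent:
\begin{enumerate}[\rm(i)]
\item for every $\Gamma\in\K$, any two of the utilities $U_\gamma$, $\gamma<1$, have a common worst case measure;
\item the bond is replicable and $\mu$ is deterministic;
\item a universal worst case measure exists for every $\Gamma\in\K$.
\end{enumerate}
If $d\ge2$, it is enough to assume {\rm(i)} for one pair $\gamma\ne\gamma'$.
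\end{thm}

\begin{proof}
Since $K(\Gamma)$ is the $\mu$-integral of a deterministic function, (ii) implies (iii) by Proposition~\ref{suff}. Clearly (iii) implies (i). It remains to derive (ii) from (i).

\emph{The case $d\ge2$.} By Theorem~\ref{main}, one pair suffices to make the bond replicable and every $K(\Gamma)$ deterministic. Taking balls in $V$, we see that
\[
\int_V\big((|z-c|-\rho)^+\big)^2\mu(dz)
\]
a.s. equals its expectation for all rational $c\in V$ and $\rho\ge0$. By continuity this holds for all $c$ and $\rho$ outside a single null set. Differentiating twice in $\rho$ shows that $|z-c|$ has the same distribution under $\mu$ and under $\E\mu$, for every $c$. The two measures therefore have the same convolution with a Gaussian kernel, and so they coincide.

\emph{The case $d=1$.} Identify $V$ with $\R$ and take $\Gamma=-I$, where $I\subset V$ is a compact interval. By Lemma~\ref{ripple}, the process $a^\perp=a^p(\Gamma)^\perp$ does not depend on $p$. We first show that it vanishes. For $p\ge2$ we have $p\Psi_\Gamma(a)-\frac12|a^\pa|^2\ge-\max_{\eta\in\Gamma}|\eta|^2$, so
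\begin{equation}\label{lower}
Y_0^p\ge-C+\tfrac12p(p-1)\,\E\int_0^T|a_t^\perp|^2dt .
\end{equation}
For an upper bound, fix a constant $\eta\in\Gamma$, let $x=1$ and put
\[
N=e^{-\int_0^Tr_t\,dt}\,\mathcal E\Big(-\int(\lambda+\eta)\cdot dW^\eta\Big)_T .
\]
Then $\E^\eta[NX_T^\pi]\le1$ for all $\pi$. By (A), $\log N$ is a bounded variable plus the $W^\eta$-integral of a bounded process. Theorem~\ref{verif} and H\"older's inequality give
\[
e^{\gamma Y_0^p}\le\sup_\pi\E^\eta(X_T^\pi)^\gamma\le\big(\E^\eta N^{1-p}\big)^{1/p}\le e^{Cp}.
\]
Here $\gamma\ge\frac12$ and $C$ does not depend on $p$. Letting $p\to\infty$ in \eqref{lower}, we obtain $a^\perp=0$.

It follows that $(Y^p,Z^p)$ solves \eqref{bsde} with the driver
\[
\tfrac p2\dist^2(\lambda_t+z^\pa,I)+\tfrac12|\lambda_t|^2-\tfrac12|\lambda_t+z^\pa|^2 .
\]
Let $(Y^0,Z^0)$ be the solution for $p=0$, which does not depend on $I$. Lemma~\ref{stab} gives $\|Z^p-Z^0\|_{\BMO}\le Cp$ for $p\le1$. Thus $\sigma=-Z^0$ is $V$-valued, and $X_T^\sigma=xe^{Y_0^0}$. So the bond is replicable, and the processes $\chi^p=(a^p-\theta)/p$, $0<p\le1$, are bounded in BMO.

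Let $\tilde W=W^\pa+\int\theta\,dt$, a one-dimensional Brownian motion under $Q^{-\theta}$. Subtracting the two equations, we get
\begin{equation}\label{first}
\frac{Y_0^p-Y_0^0}p+\int_0^T\chi_t^p\,d\tilde W_t=\frac12\int_0^T\big(\dist^2(a_t^p,I)-p|\chi_t^p|^2\big)dt .
\end{equation}
By the energy inequality, the right-hand side tends to $\frac12K(-I)$ in $L^2(Q^{-\theta})$ as $p\to0$. By (i), the nearest point to $a^p$ in $I$ does not depend on $p$, so it is also the nearest point to $\theta$. Hence $\chi^p=0$ a.e. on $\{\theta\in\operatorname{int}I\}$.

For a progressive set $E$, let $\mathcal L(E)$ consist of the variables $c+\int_0^T\chi\,d\tilde W$ with $c\in\R$, $\chi\in L^2(dt\otimes Q^{-\theta})$ and $\chi=0$ a.e. on $E$. This is a closed subspace of $L^2(Q^{-\theta})$, and each variable in it determines its integrand. By \eqref{first},
\[
K_{k,l}:=\int_0^T\Big[\big((k-\theta_t)^+\big)^2+\big((\theta_t-l)^+\big)^2\Big]dt\ \in\ \mathcal L(\{k<\theta<l\})
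\]
for all $k<l$. As $\eps\downarrow0$, bounded convergence gives
\[
\frac{K_{k,l}-2K_{k,l+\eps}+K_{k,l+2\eps}}{2\eps^2}\longrightarrow\mu((l,\infty))\quad\text{in }L^2(Q^{-\theta}).
\]
Since $k$ is arbitrary, $\mu((l,\infty))\in\mathcal L(\{\theta<l\})$. In the same way, $\mu((-\infty,l))\in\mathcal L(\{\theta>l\})$. For all but countably many $l$ the set $\{\theta=l\}$ is null, and then these two variables add up to $T$. Their integrands are opposite, so both vanish a.e. Hence $\mu((l,\infty))$ is deterministic for a dense set of $l$, which proves (ii).
\end{proof}

We do not know whether one pair of investors is enough in Theorem~\ref{global} when $d=1$.

\section{The short rate model}

Suppose now that, on an interval $[0,T^*]$,
\[
dr_t=b(t,r_t)\,dt+\alpha(t,r_t)\cdot dW_t,\qquad\lambda_t=\lambda(t,r_t).
\]
We assume:

\medskip
\noindent{\bf (B)} \emph{The functions $b,\alpha,\lambda$ are continuous and have bounded continuous first and second derivatives in $r$. Moreover $\alpha$ and $\lambda$ are bounded, and $\inf|\alpha|>0$.}
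\medskip

Models with unbounded volatility, such as that of Cox, Ingersoll and Ross, are not covered.

Condition (B) implies (A) for each horizon $T\le T^*$. Indeed, the derivative $J_{t,s}=\partial r_s/\partial r_t$ of the flow is positive and satisfies $\E[J_{t,s}\,|\,\F_t]\le e^{T\|b_r\|_\infty}$. The Clark--Ocone formula gives (A) with a constant $\xi$ and $\beta_t=\alpha(t,r_t)\int_t^T\E[J_{t,s}\,|\,\F_t]\,ds$.

\begin{thm}\label{HW}
Assume {\rm(B)} and $1\le d\le n$. The following are equivalent:
\begin{enumerate}[\rm(i)]
\item a universal worst case measure exists for every horizon $T\in(0,T^*]$ and every $\Gamma\in\K$;
\item $\lambda$ and $\alpha$ do not depend on $r$, $\alpha$ takes values in $V$, and $b(t,r)=b_0(t)-\kappa(t)r$ for some continuous functions $b_0,\kappa$.
\end{enumerate}
If $d\ge2$, they are also equivalent to:
\begin{enumerate}
\item[\rm(iii)] for every $T\in(0,T^*]$ there are $\rho>0$ and distinct $\gamma,\gamma'<1$ such that $U_\gamma$ and $U_{\gamma'}$ have a common worst case measure for every $\Gamma\in\K$ contained in $\{|\eta|<\rho\}$.
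\end{enumerate}
\end{thm}

\begin{proof}
Under (ii), put $D_t=\int_t^T\exp(-\int_t^s\kappa(u)\,du)\,ds$. Then $\int_0^Tr_t\,dt$ is a constant plus $\int_0^TD_t\,\alpha(t)\cdot dW_t$. So $\sigma_t=-D_t\alpha(t)$ replicates the bond, $\theta$ is deterministic, and Proposition~\ref{suff} gives (i). Clearly (i) implies (iii).

Assume (i), or assume (iii) and $d\ge2$. By Theorem~\ref{global} or Theorem~\ref{main}, for each $T$ the bond is replicable and $K(\{c\})$ is deterministic for small $c\in V$. Since $K(\{c\})-K(\{-c\})=4c\cdot\int_0^T\theta_t\,dt$, the vector $\int_0^T\theta_t\,dt$ is deterministic.

Let $F(t,r;T)=\E^{-\lambda}_{t,r}\exp(-\int_t^Tr_s\,ds)$. Under (B) the variable $\sup_s|r_s|$ has all exponential moments, locally uniformly in the starting point, so we may differentiate under the expectation. By the Feynman--Kac formula, $F$ is a classical solution of
\begin{equation}\label{term}
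F_t+(b-\alpha\cdot\lambda)F_r+\tfrac12|\alpha|^2F_{rr}=rF .
\end{equation}
If $\tilde J$ is the derivative of the flow with drift $b-\alpha\cdot\lambda$, then
\[
D(t,r;T):=-\frac{F_r}F=\frac1F\,\E_{t,r}^{-\lambda}\Big[e^{-\int_t^Tr_s\,ds}\int_t^T\tilde J_{t,s}\,ds\Big].
\]
So $D$ is continuous, positive for $t<T$ and zero for $t=T$, and $D/(T-t)\to1$ as $T\downarrow t$. Since $X^\sigma/B$ is a $Q^{-\lambda}$-martingale, $X_t^\sigma=X_T^\sigma F(t,r_t;T)$. It\^o's formula gives $\sigma=-D\alpha$, and so $\theta_t=\Theta(t,r_t;T)$ with $\Theta=\lambda+D\alpha$.

By the support theorem for nondegenerate diffusions (Stroock and Varadhan \cite{Stroock}), the law of $r$ has full support among the continuous paths starting from $r_0$. The continuous functional $\omega\mapsto\int_0^T\Theta(t,\omega_t;T)\,dt$ is therefore constant on these paths. For $0<t_1<t_2<T$ and $r,r'\in\R$, compare paths that equal $r$ and $r'$ on $[t_1,t_2]$ and coincide outside a shrinking neighbourhood of this interval. We obtain
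\[
\int_{t_1}^{t_2}\big(\Theta(t,r;T)-\Theta(t,r';T)\big)dt=0 .
\]
By continuity, $\Theta(t,r;T)$ does not depend on $r$ for any $t\le T\le T^*$.

Taking $T=t$, we see that $\lambda$ does not depend on $r$, and hence neither does $D\alpha$. Dividing by $T-t$ and letting $T\downarrow t$, we see that $\alpha$ does not depend on $r$. Since $\alpha\ne0$, the same is true of $D$. Also $\alpha=-\sigma/D$ takes values in $V$. Finally, for fixed $T$ we have $\log F=A(t)-D(t)r$ for some function $A$, and \eqref{term} becomes
\[
(b-\alpha\cdot\lambda)D=A'-D'r+\tfrac12|\alpha|^2D^2-r .
\]
As $D>0$ for $t<T$, the drift $b$ is affine in $r$, with continuous coefficients because $b$ is continuous. This proves (ii).
\end{proof}

\end{document}
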